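# A short proof of the gradient formulae for nonlinear multistage systems with time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the formulae of Liu, Loxton and Teo for the derivatives of the state of a delayed multistage system with respect to its time-delays and system parameters. The system has constant nonnegative delays, fixed switching times and no state jumps. Its dynamics and initial function are continuously differentiable, and a solution is assumed to exist at the delays and parameters under consideration. We insert the predicted first-order approximation of the state into the perturbed system and show, by the chain rule, that its residual is negligible. Picard iteration then produces the exact solution nearby. This one argument treats all delays and parameters together, gives an expansion that is uniform in time, and requires no preliminary estimates for the perturbed state.

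**Keywords** Multistage system · Time-delay system · Sensitivity analysis · Approximate solution

## 1 Introduction

A *delayed multistage system* is governed by a sequence of delay-differential equations, each active on its own time interval. To fit such a system to data by a gradient-based method, one needs the derivatives of its state with respect to the unknown delays and parameters. Liu, Loxton and Teo [1] proved that these derivatives exist and solve linear auxiliary systems. Their main result is Theorem 1 of [1], which concerns the delays. Theorem 2 of [1] is its counterpart for the parameters.

The difficulty is that changing a delay shifts the argument of the state, while the state generally has corners at the initial time and at the switching times. The proof in [1] follows the single-stage approach of [2,3]. It rests on three lemmas, which bound the perturbed state, bound its distance from the nominal state, and identify the limit of a shifted difference quotient. The difference of the two states is then expanded, and the remainders are controlled by uniform continuity and Gronwall's inequality. Two more lemmas and a second such argument handle the parameters.

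Differentiability with respect to delays has also been studied in the theory of functional differential equations. Hale and Ladeira [4] obtained it from a uniform contraction theorem for quasi-Banach spaces. An elementary treatment is given by Hokkanen and Moroşanu [5]; we have seen only its abstract and make no detailed comparison with it. Hartung [6,7] treated time-dependent and state-dependent delays, and in [7] he first establishes Lipschitz dependence on the parameters and integral estimates for shifted remainders. Nishiguchi [8] simplified the fixed point approach by working in Sobolev spaces, where he combines the differentiability of translation in $L^p$ with the $C^1$ uniform contraction theorem. Kunisch and Tröltzsch [9] likewise use the differentiability of the shift from $H^1$ to $L^2$. Several of these papers address questions that we do not, such as dependence on the initial function.

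In this paper, we prove both theorems of [1], under no additional assumptions, without expanding the perturbed state at all. Let $x$ be the nominal state and let $S$ be the matrix of solutions of the auxiliary systems. We check that the known function $x+Sh$ almost solves the system whose delays and parameters have been moved by $h$. This takes one application of the chain rule in finitely many variables and one application of dominated convergence. We need no Lipschitz dependence on the delays, no differentiability of operators between function spaces, and no implicit function theorem. The only lemma is the error bound for Picard iteration, which we prove, and which also solves the auxiliary systems.

The strategy of testing $x+Sh$ as an approximate solution is known for ordinary differential equations; see Bressan and Piccoli [10, Chapter 2]. The lemma is classical, and its form is that of Filippov's estimate [11]. The use of dominated convergence to pass over the corners is already present in [1]. Our contribution is to observe that this strategy survives a change of the delays. The shifted sensitivity occurs multiplied by $h$, so it only has to be continuous.

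## 2 Problem formulation

Let $0=t_0<t_1<\dots<t_N=T$ be fixed switching times. As in [1], consider the system

$$
\begin{cases}
\dot x(t)=f^i\big(t,x(t),x(t-\alpha_1),\dots,x(t-\alpha_m),\zeta\big), & t\in(t_{i-1},t_i),\quad i=1,\dots,N,\\
x(t_i+)=x(t_i-), & i=0,\dots,N-1,\\
x(t)=\phi(t), & t\le 0,
\end{cases}\tag{1}
$$

where $x(t)\in\mathbb R^n$ is the *state*. The *time-delays* $\alpha$ and the *system parameters* $\zeta$ range over

$$
\mathcal D:=\prod_{j=1}^m[a_j,b_j],\qquad \mathcal Z:=\prod_{k=1}^v[c_k,d_k],
$$

where $0\le a_j<b_j$ and $c_k<d_k$. We call $\sigma=(\alpha,\zeta)\in\mathcal D\times\mathcal Z$ a *feasible pair*. Derivatives at the boundary of $\mathcal D\times\mathcal Z$ are taken within this set. We refer to the following conditions.

**Assumption 1.** *The functions $f^1,\dots,f^N$ and $\phi$ are continuously differentiable.*

**Assumption 2.** *There is a constant $L_1$ such that $|f^i(t,x,\tilde x,\zeta)|\le L_1(1+|x|+|\tilde x|)$ for all $i$ and all $(t,x,\tilde x,\zeta)\in[t_{i-1},t_i]\times\mathbb R^n\times\mathbb R^{nm}\times\mathcal Z$.*

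Assumption 1 is in force throughout. It is weaker than its counterpart in [1], where $\phi$ is twice continuously differentiable. Assumption 2 serves only to guarantee that (1) has a solution for every feasible pair (see Remark 1).

Put $\alpha_0:=0$, $\bar b:=\max_j b_j$ and $I:=[-\bar b,T]$. For a continuous function $z:I\to\mathbb R^n$, define

$$
\|z\|_t:=\max_{-\bar b\le s\le t}|z(s)|,\qquad \|z\|:=\|z\|_T,
$$

$$
F(s,z,\sigma):=f^i\big(s,z(s-\alpha_0),\dots,z(s-\alpha_m),\zeta\big),\qquad s\in(t_{i-1},t_i].
$$

Then (1) reads $\dot x(s)=F(s,x,\sigma)$, with $x=\phi$ on $[-\bar b,0]$. A *solution* of this or any similar equation is a continuous function on $I$ that satisfies the equation in integrated form. The conditions at the switching times are thus built into the definition. We denote the solution of (1) by $x(\cdot|\sigma)$.

Each $f^i$ is Lipschitz on compact sets, and the delays are nonnegative. Hence, for every $M$ there is a constant $K$ such that

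$$
|F(s,z,\sigma)-F(s,w,\sigma)|\le K\|z-w\|_s\quad\text{whenever }\|z\|,\|w\|\le M, \tag{2}
$$

for all $s\in(0,T]$ and all feasible $\sigma$.

The optimization problem that motivates the gradient formulae is the following.

**Problem (P).** *Given times $0<\tau_1<\dots<\tau_d<T$ and a function $\Phi:\mathbb R^{dn}\to\mathbb R$, minimize $J(\sigma):=\Phi(x(\tau_1|\sigma),\dots,x(\tau_d|\sigma))$ over $\mathcal D\times\mathcal Z$.*

## 3 Gradient computation

### 3.1 Approximate solutions

The following lemma says that a function with a small residual is close to an exact solution.

**Lemma 1** *Let $y:I\to\mathbb R^n$ be Lipschitz and let $0<\rho\le\infty$. Let $\mathcal B$ be the set of continuous functions $z:I\to\mathbb R^n$ with $z=y$ on $[-\bar b,0]$ and $\|z-y\|\le\rho$. Suppose that, for all $z,w\in\mathcal B$, the function $G(\cdot,z)$ is integrable and*

$$
|G(s,z)-G(s,w)|\le K\|z-w\|_s,\qquad s\in(0,T].
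$$

*Define*

$$
\delta:=\int_0^T|\dot y(s)-G(s,y)|\,ds .
$$

*Then $\dot z(s)=G(s,z)$ has at most one solution in $\mathcal B$. If $\delta e^{KT}\le\rho$, then it has one, and this solution satisfies $\|z-y\|\le\delta e^{KT}$.*

*Proof* Let $(Pz)(t):=y(t)$ for $t\le0$ and $(Pz)(t):=y(0)+\int_0^tG(s,z)\,ds$ for $t>0$. The solutions in $\mathcal B$ are the fixed points of $P$, and

$$
\|Pz-Pw\|_t\le K\int_0^t\|z-w\|_s\,ds,\qquad z,w\in\mathcal B,\quad t\in[0,T]. \tag{3}
$$

For two fixed points, iterating (3) gives $\|z-w\|\le\|z-w\|(KT)^k/k!$ for every $k$, so $z=w$.

Now suppose that $\delta e^{KT}\le\rho$, and put $z_0:=y$ and $z_{k+1}:=Pz_k$. We claim that $z_k\in\mathcal B$ and

$$
\|z_{k+1}-z_k\|_t\le\delta\,(Kt)^k/k!,\qquad t\in[0,T]. \tag{4}
$$

For $k=0$, this follows from the definition of $\delta$. If it holds up to $k$, then summing gives $\|z_{k+1}-y\|\le\delta e^{KT}$. Hence $z_{k+1}\in\mathcal B$, and (3) gives (4) for $k+1$. Consequently, $z_k$ converges uniformly to some $z\in\mathcal B$ with $\|z-y\|\le\delta e^{KT}$, and $Pz=z$ by (3). $\square$

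### 3.2 Derivatives with respect to time-delays and system parameters

Fix a feasible pair $\sigma=(\alpha,\zeta)$ for which (1) has a solution $x$ on $I$, and define

$$
\chi(s):=\begin{cases}\dot\phi(s),& s\le0,\\ F(s,x,\sigma),& 0<s\le T.\end{cases}
$$

The function $\chi$ is bounded on $I$. Away from $t_0,\dots,t_N$, it is continuous and equals $\dot x$. In particular, $x$ is Lipschitz. By (2) and Lemma 1 with $y=x$ and arbitrarily large finite $\rho$, the solution $x$ is unique. The same holds at any other feasible pair.

For $s\in(t_{i-1},t_i]$ and $j=0,\dots,m$, let $A_j(s)$ be the Jacobian of $f^i$ with respect to the argument occupied by $x(s-\alpha_j)$. Let $C(s)$ be the Jacobian with respect to $\zeta$, with columns $C_q(s)$. All are evaluated at $(s,x(s-\alpha_0),\dots,x(s-\alpha_m),\zeta)$. The *auxiliary systems* of [1] are

$$
\dot\Lambda_p(s)=\sum_{j=0}^mA_j(s)\Lambda_p(s-\alpha_j)-A_p(s)\chi(s-\alpha_p),\qquad p=1,\dots,m, \tag{5}
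$$

$$
\dot\Gamma_q(s)=\sum_{j=0}^mA_j(s)\Gamma_q(s-\alpha_j)+C_q(s),\qquad q=1,\dots,v, \tag{6}
$$

where $\Lambda_p$ and $\Gamma_q$ are continuous and vanish for $s\le0$. These are systems (16)–(18) and (41)–(43) of [1].

The coefficients and forcing terms are bounded, and they are continuous outside the finite set

$$
E:=\{t_i+\alpha_j:\ 0\le i\le N,\ 0\le j\le m\}.
$$

Lemma 1 with $y=0$ and $\rho=\infty$ therefore shows that (5) and (6) have unique solutions. These solutions are Lipschitz and satisfy their equations at every $s\in(0,T)\setminus E$. We collect them in the matrix

$$
S:=(\Lambda_1,\dots,\Lambda_m,\Gamma_1,\dots,\Gamma_v).
$$

We can now state the main result.

**Theorem 1** *Let Assumption 1 hold, and suppose that (1) has a solution $x$ on $I$ for the feasible pair $\sigma$. Then (1) has a unique solution on $I$ for every feasible pair $\sigma+h$ sufficiently close to $\sigma$, and*

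$$
\|x(\cdot|\sigma+h)-x-Sh\|=o(|h|)\qquad\text{as }h\to0. \tag{7}
$$

*In particular, for every $t\in(0,T]$,*

$$
\frac{\partial x(t|\sigma)}{\partial\alpha_p}=\Lambda_p(t),\quad p=1,\dots,m,\qquad
\frac{\partial x(t|\sigma)}{\partial\zeta_q}=\Gamma_q(t),\quad q=1,\dots,v.
$$

*Proof* Let $h=(\beta,\eta)\in\mathbb R^m\times\mathbb R^v$ range over the bounded set on which $\sigma+h$ is feasible, and put $\beta_0:=0$. The function

$$
y_h:=x+Sh
$$

is Lipschitz, is bounded uniformly in $h$, and equals $\phi$ on $[-\bar b,0]$. We estimate its residual in the perturbed system,

$$
r(s,h):=\dot y_h(s)-F(s,y_h,\sigma+h).
$$

The state arguments of $f^i$ in $F(s,y_h,\sigma+h)$ are

$$
x(s-\alpha_j-\beta_j)+S(s-\alpha_j-\beta_j)h,\qquad j=0,\dots,m. \tag{8}
$$

Since $x$ is Lipschitz and $S$ is bounded, (8) differs from $x(s-\alpha_j)$ by $O(|h|)$, uniformly in $s$. Since the $f^i$ are Lipschitz on compact sets, it follows that $F(s,y_h,\sigma+h)=\chi(s)+O(|h|)$, uniformly in $s$. Also $\dot y_h=\chi+\dot Sh$, with $\dot S$ bounded. Thus, for some constant $L$,

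$$
|r(s,h)|\le L|h|,\qquad s\in(0,T)\setminus E. \tag{9}
$$

Now fix $s\in(0,T)\setminus E$. At the point $s-\alpha_j$, the function $x$ is differentiable and $S$ is continuous. Hence (8) equals

$$
x(s-\alpha_j)+S(s-\alpha_j)h-\beta_j\chi(s-\alpha_j)+o(|h|).
$$

By the chain rule, followed by (5) and (6),

$$
\begin{aligned}
F(s,y_h,\sigma+h)&=\chi(s)+\sum_{j=0}^mA_j(s)\big[S(s-\alpha_j)h-\beta_j\chi(s-\alpha_j)\big]+C(s)\eta+o(|h|)\\
&=\chi(s)+\dot S(s)h+o(|h|).
\end{aligned}
$$

That is, $r(s,h)/|h|\to0$. In view of (9), dominated convergence along any sequence $h\to0$ gives

$$
\delta(h):=\int_0^T|r(s,h)|\,ds=o(|h|).
$$

Finally, apply Lemma 1 with $y=y_h$, $\rho=1$ and $G(s,z)=F(s,z,\sigma+h)$. By (2), the constant $K$ can be chosen independently of $h$. For small $h$ we have $\delta(h)e^{KT}\le1$. The perturbed system then has a solution, unique as noted above, and

$$
\|x(\cdot|\sigma+h)-y_h\|\le\delta(h)e^{KT}=o(|h|).
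$$

This is (7). Taking $h$ along the coordinate directions gives the partial derivatives. $\square$

**Remark 1** Under Assumptions 1 and 2, system (1) has a solution for every feasible pair. This standard fact is quoted in [1], and we include a proof for completeness. Assumption 2 gives $|F(s,z,\sigma)|\le c(1+\|z\|_s)$ for some constant $c$. Start the iteration of Lemma 1 from $z_0(t):=\phi(\min\{t,0\})$, with $G=F(\cdot,\cdot,\sigma)$. By induction,

$$
1+\|z_k\|_t\le(1+\|z_0\|)e^{ct},\qquad t\in[0,T].
$$

Thus (2) applies to all the iterates with a single constant $K$. Estimates (3) and (4) follow, and the iterates converge to a solution.

Theorem 1 therefore contains Theorems 1 and 2 of [1] in full, including zero delays, coinciding delays and boundary points of $\mathcal D\times\mathcal Z$.

### 3.3 The gradient of the cost functional

Lemma 1 also shows that the derivatives vary continuously. This is not needed for Theorem 1, but it is useful when solving Problem (P).

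**Corollary 1** *Under Assumptions 1 and 2, the matrix $S$ depends continuously on $\sigma\in\mathcal D\times\mathcal Z$ in the uniform norm. If, in addition, $\Phi$ is continuously differentiable, then so is $J$, and*

$$
\frac{\partial J}{\partial\sigma}=\sum_{l=1}^d\frac{\partial\Phi(x(\tau_1|\sigma),\dots,x(\tau_d|\sigma))}{\partial x(\tau_l)}\,S(\tau_l). \tag{10}
$$

*Proof* Let $\sigma^k\to\sigma$ in $\mathcal D\times\mathcal Z$. By (7), $x(\cdot|\sigma^k)\to x$ uniformly. Hence the coefficients and forcing terms of (5) and (6) at $\sigma^k$ are uniformly bounded. They converge to those at $\sigma$ for each $s\in(0,T)\setminus E$, because $s-\alpha_p^k$ eventually lies in the same open stage, or in the same history interval, as $s-\alpha_p$.

Since $S$ is continuous, the residual of each column of $S$ in the corresponding auxiliary system at $\sigma^k$ tends to zero boundedly and almost everywhere. Dominated convergence and Lemma 1 with $\rho=\infty$ give the first assertion. The second follows from the chain rule. $\square$

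Formula (10) is the gradient used by the algorithm in [1].

## 4 An example

The following example shows why the residual must be measured by its integral. Take $\phi=0$, $\alpha\in[1,2]$ and the scalar two-stage system

$$
\dot x(t)=1,\quad t\in(0,1),\qquad\qquad \dot x(t)=x(t-\alpha),\quad t\in(1,2).
$$

Write $u_+:=\max\{u,0\}$. For $t\in[1,2]$,

$$
x(t|\alpha)=1+\tfrac12(t-\alpha)_+^2 .
$$

The solution of (5) is $\Lambda_1(t)=-(t-\alpha)_+$, in agreement with Theorem 1.

For $1<\alpha<\alpha+\beta<2$, the residual of $x+\beta\Lambda_1$ equals $s-\alpha-\beta$ on $(\alpha,\alpha+\beta)$ and vanishes almost everywhere else. Its supremum norm is $\beta$, which is not $o(\beta)$, whereas the integral of its absolute value is $\beta^2/2$. Note also that, for $t\in(1,2)$, the function $x(t|\cdot)$ has no second derivative at $\alpha=t$, although all the data are smooth.

## 5 Conclusions

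In this paper, we reproved the gradient formulae of [1] for multistage systems with constant delays, fixed switching times and no state jumps. The auxiliary systems state precisely that the residual of $x+Sh$ vanishes to first order at all but finitely many times. Dominated convergence and the error bound for Picard iteration turn this into differentiability of the state, jointly in all delays and parameters and uniformly in time. The argument needs only continuously differentiable data and the existence of the nominal solution.

## References

1. Liu, C., Loxton, R., Teo, K.L.: Optimal parameter selection for nonlinear multistage systems with time-delays. *Comput. Optim. Appl.* **59**, 285–306 (2014)
2. Loxton, R., Teo, K.L., Rehbock, V.: An optimization approach to state-delay identification. *IEEE Trans. Autom. Control* **55**, 2113–2119 (2010)
3. Chai, Q., Loxton, R., Teo, K.L., Yang, C.: A unified parameter identification method for nonlinear time-delay systems. *J. Ind. Manag. Optim.* **9**, 471–486 (2013)
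4. Hale, J.K., Ladeira, L.A.C.: Differentiability with respect to delays. *J. Differ. Equ.* **92**, 14–26 (1991)
5. Hokkanen, V.-M., Moroşanu, G.: Differentiability with respect to delay. *Differ. Integral Equ.* **11**, 589–603 (1998)
6. Hartung, F.: Differentiability of solutions with respect to the delay function in functional differential equations. *Electron. J. Qual. Theory Differ. Equ.* **2016**(73), 1–16 (2016)
7. Hartung, F.: On second-order differentiability with respect to parameters for differential equations with state-dependent delays. arXiv:1201.0269 (2012)
8. Nishiguchi, J.: $C^1$-smooth dependence on initial conditions and delay: spaces of initial histories of Sobolev type, and differentiability of translation in $L^p$. *Electron. J. Qual. Theory Differ. Equ.* **2019**(91), 1–32 (2019)
9. Kunisch, K., Tröltzsch, F.: Second order analysis for the optimal selection of time delays. arXiv:2405.14775 (2024)
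10. Bressan, A., Piccoli, B.: *Introduction to the Mathematical Theory of Control*. American Institute of Mathematical Sciences, Springfield (2007)
11. Filippov, A.F.: Classical solutions of differential equations with multi-valued right-hand side. *SIAM J. Control* **5**, 609–621 (1967)
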